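# Compact Formulations of (0,1)-Matrix Completion: Optimal Size for Gale–Ryser and Lower Bounds for Zero Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many linear inequalities, with auxiliary variables allowed, are needed to describe the convex hull of the row and column sums of $(0,1)$-matrices when both sum vectors vary. For $m\times n$ matrices with $m\le n$, the answer is $\Theta(n\log(m+1))$, whereas the entrywise formulation uses $2mn$. With a staircase or banded pattern of prescribed zeros, $O((m+n)\log^2 n)$ inequalities suffice. We then prove that such compression fails for general patterns. A random $n\times n$ pattern with $\delta$ free cells per line on average, where $\log n\le\delta\le\sqrt n$, requires $\Omega(n\delta/\log n)$ inequalities with high probability. If moreover $\delta\le n^{1/2-\varepsilon}$ for a fixed $\varepsilon>0$, the entrywise formulation is optimal up to a constant factor. We also obtain the order $\Theta(n\log n)$ for the polytope of graph degree sequences, and the lower bound $\Omega(n^{3/2}/\log^3 n)$ for the polytope of plane sums of $n\times n\times n$ zero-one arrays.

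## I. Introduction

The theorem of Gale [1] and Ryser [2] allows one to reason about a $(0,1)$-matrix without writing down its entries. A matrix with row sums $\boldsymbol r$ and column sums $\boldsymbol x$ exists exactly when
$$\boldsymbol x\prec \boldsymbol r^*,\tag{1}$$
where $\prec$ is majorization and $\boldsymbol r^*$ is the conjugate partition. Mo, Chen, You, and Qiu [3] use (1) to turn optimal matrix completion into a compact problem in $\boldsymbol x$ alone. They propose staircase, banded, and arbitrary patterns of prescribed zeros as the next cases to study.

For which patterns can the entries be eliminated in this way? We ask this of the polytope of all attainable pairs $(\boldsymbol r,\boldsymbol x)$. We measure a description by its number of inequalities and permit auxiliary variables. The smallest such number is the *extension complexity* of the polytope.

Two difficulties arise. First, conjugation is nonlinear, so (1) gives no linear description once $\boldsymbol r$ is a decision variable. The entrywise formulation is linear, but it needs two inequalities per free cell. Second, the usual lower bound is too weak to separate patterns. For an $n\times n$ pattern, the polytope has at most $(2n)!$ vertices, so counting vertices can prove no more than $\Omega(n\log n)$. To our knowledge, neither a near-linear formulation of the joint Gale–Ryser polytope nor a lower bound $n^{1+\Omega(1)}$ for any $n\times n$ pattern was previously available.

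Our contributions are as follows.

▷ In Section IV, we express the Gale–Ryser condition by three majorization relations that are jointly linear after lifting. This gives a formulation of optimal order, and near-linear formulations for staircase and banded patterns.

▷ In Section V, we prove that a pattern whose small submatrices are sparse needs nearly as many inequalities as it has free cells. In particular, some $n\times n$ patterns need $\Omega(n^{3/2}/\log n)$. The bound is unconditional and allows arbitrary real coefficients.

▷ In Section VI, we determine the order of the extension complexity of the polytope of degree sequences. We also show that plane sums of three-dimensional arrays have no near-linear formulation.

Section II reviews related work, Section III states the problem, and Section VII lists what remains open. The longer proofs are in the Appendix.

*Notation.* Logarithms are to base two unless written $\ln$. Let $\mathbb R^n_\downarrow$ be the cone of nonincreasing vectors and $\boldsymbol x^\downarrow$ the nonincreasing rearrangement of $\boldsymbol x$. Let $\boldsymbol 1$ be the all-one vector and $\boldsymbol\rho_n=[n-1~\cdots~1~0]'$. We write $\boldsymbol x(J)=\sum_{j\in J}x_j$. For sets, $X+a=X\cup\{a\}$, $X-a=X\setminus\{a\}$, and $[X,X']$ is the family of all sets between $X$ and $X'$ under inclusion. "With high probability" means with probability tending to one as $n\to\infty$.

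## II. Related Works and Preliminaries

### A. (0,1)-Matrix Completion

Existence conditions extending (1) are known for staircase [4], banded [5], and arbitrary [6] patterns. Koren [7] described the polytope of degree sequences by exponentially many inequalities; see also [8]. Onn [9] showed that minimizing arbitrary separable functions of the line sums is NP-hard. In our setting linear optimization is easy, and the question is the size of an exact description.

### B. Extended Formulations

A *formulation* of a polytope $\mathcal P$ is a system of linear equations and inequalities whose solution set is mapped onto $\mathcal P$ by an affine map. Its *size* is its number of inequalities, and $\operatorname{xc}(\mathcal P)$ is the minimum size. We use three standard facts [10], [11], [12]:

1. Passing to a face or an affine image does not increase $\operatorname{xc}$.
2. Minkowski sums satisfy $\operatorname{xc}(\mathcal P+\mathcal Q)\le\operatorname{xc}(\mathcal P)+\operatorname{xc}(\mathcal Q)$.
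3. A polytope with $v$ vertices has $\operatorname{xc}\ge\log v$.

The closest precedent for our upper bounds is Goemans's theorem that the permutahedron has extension complexity $\Theta(n\log n)$ [11], generalized by Kaibel and Pashkovich [13]. Their construction already handles (1) for *fixed* $\boldsymbol r$, and we use it as a component.

Our lower bound starts from the rectangle covering principle of Yannakakis [10]. Its use of random chains goes back to Lubell [14]. The closest lower bound that we know for a related family is $\Omega(n\log n)$, proved by Aprile et al. [15] for stable set polytopes of certain bipartite graphs. Those are different polytopes, and we do not improve their bound.

### C. Majorization

For $\boldsymbol x,\boldsymbol y\in\mathbb R^n$, we write $\boldsymbol x\prec_w\boldsymbol y$ if, for every $k$, the sum of the $k$ largest entries of $\boldsymbol x$ is at most that of $\boldsymbol y$. If the totals also agree, we write $\boldsymbol x\prec\boldsymbol y$. We use two classical equivalences [16]. First, $\boldsymbol x\prec\boldsymbol y$ if and only if $\boldsymbol x$ is a convex combination of rearrangements of $\boldsymbol y$. Second, $\boldsymbol x\prec_w\boldsymbol y$ if and only if $\boldsymbol x\le\boldsymbol u\prec\boldsymbol y$ for some $\boldsymbol u$.

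## III. Problem Formulation and Applications

### A. The Line-Sum Polytope

Let $U$ and $V$ be disjoint sets of $m$ rows and $n$ columns, together called *lines*. A *pattern* is a set $E\subseteq U\times V$ of free cells. A row and a column are *adjacent* if they meet in a free cell. The *degree* of a line is its number of free cells. For a set $T$ of lines, $e(T)$ is the number of free cells whose row and column both lie in $T$.

Define
$$\mathcal Z(E)=\{(A\boldsymbol 1,A'\boldsymbol 1)\mid 0\le a_{ij}\le1\text{ on }E,\ a_{ij}=0\text{ off }E\},\tag{2}$$
and write $\mathcal Z_{m,n}$ when every cell is free. This polytope is the convex hull of the line sums of the $(0,1)$-matrices supported on $E$. By total unimodularity, each of its integer points comes from such a matrix.

Our problem is to estimate $\operatorname{xc}(\mathcal Z(E))$. Definition (2) gives the upper bound $2|E|$.

### B. Illustrative Applications

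*1) Electric vehicle charging.* In [3], rows are vehicles, columns are time slots, and one seeks a total load $\boldsymbol b+\boldsymbol x$ that is least under majorization. Arrival and departure times impose a banded pattern. An aggregator that also chooses the durations $\boldsymbol r$ to sell optimizes over the integer points of $\mathcal Z(E)$. Any formulation of this polytope can replace the charging matrix in such a model, whatever the objective and side constraints on $(\boldsymbol r,\boldsymbol x)$.

*2) Pairwise ranking losses.* The maximum of $\boldsymbol y'\boldsymbol r-\boldsymbol z'\boldsymbol x$ over $\mathcal Z(E)$ equals $\sum_{(i,j)\in E}\max\{y_i-z_j,0\}$. By duality, a small formulation of $\mathcal Z(E)$ gives a small exact linear model of this loss.

## IV. Compact Formulations by Majorization

### A. Matrices without Prescribed Zeros

Conjugation can be avoided by adding a fixed arithmetic progression to the sorted line sums.

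**Proposition 1.** *A real pair $(\boldsymbol r,\boldsymbol x)$ lies in $\mathcal Z_{m,n}$ if and only if there are $\boldsymbol p\in\mathbb R^m_\downarrow$ and $\boldsymbol q\in\mathbb R^n_\downarrow$ such that*
$$\boldsymbol r\prec\boldsymbol p,\qquad \boldsymbol x\prec\boldsymbol q,\qquad
\begin{bmatrix}\boldsymbol p+\boldsymbol\rho_m\\ (m+n-1)\boldsymbol 1-\boldsymbol q-\boldsymbol\rho_n\end{bmatrix}\prec\boldsymbol\rho_{m+n}.\tag{3}$$

The last relation has a classical interpretation. A $(0,1)$-matrix orients a complete bipartite graph. Adding a transitive tournament on each side gives a tournament, and the last relation is Landau's condition on its scores [17].

What matters here is that every vector in (3) is affine in the variables and every right-hand side is sorted. Three sorting networks therefore express (3).

**Theorem 1.** *For $1\le m\le n$, we have $\operatorname{xc}(\mathcal Z_{m,n})=\Theta(n\log(m+1))$, with absolute implied constants.*

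Proposition 1 and Theorem 1 are proved in Appendix B.

### B. Staircase, Banded, and Arbitrary Patterns

A *run* is a maximal sequence of consecutive free cells in a row. A pattern is *banded* if each row has at most one run. Staircase patterns are a special case.

**Theorem 2.** *Let $n\ge4$.*

1. *An $m\times n$ pattern with $k$ runs in total satisfies $\operatorname{xc}(\mathcal Z(E))=O((n+k)\log^2 n)$.*
2. *Every $n\times n$ pattern satisfies $\operatorname{xc}(\mathcal Z(E))=O(n^2\log\log n/\log n)$.*

The proof is in Appendix C. Part 1 gives $O((m+n)\log^2n)$ for staircase and banded patterns. It also gives $O((m+n+z)\log^2n)$ when $z$ zeros are prescribed in arbitrary positions.

## V. Patterns That Cannot Be Compressed

Our main result rules out near-linear formulations for general patterns.

**Theorem 3.** *There is an absolute constant $\gamma>0$ with the following property. Let $d\ge2$ be an integer and let $\kappa>0$. Suppose that every line of $E$ has degree at most $d$, and that*
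$$e(T)\le\kappa|T|\quad\text{whenever }|T|\le\lceil d\log d\rceil.\tag{4}$$
*Then*
$$\gamma\,|E|/\kappa\ \le\ \operatorname{xc}(\mathcal Z(E))\ \le\ 2|E|.$$

The proof is in Appendix D, and its plan is as follows. Each ordering of the lines defines a matrix at which many cut inequalities are tight. We perturb a random ordering so that one cut inequality has slack at a single cell. There are $d$ possible places, or *levels*, for the perturbation, and about $|E|$ possible cells at each level. Some inequality of the formulation must account for each such slack while contributing nothing to the tight cuts. A second-moment estimate shows that one inequality can do this for only $O(\kappa d)$ cells in expectation, summed over *all* levels.

**Corollary 1.** *Let each cell of an $n\times n$ array be free independently with probability $\delta/n$, where $\log n\le\delta\le\sqrt n$. With high probability,*
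$$\operatorname{xc}(\mathcal Z(E))=\Omega(n\delta/\log n).$$
*If also $\delta\le n^{1/2-\varepsilon}$ for a fixed $\varepsilon>0$, then with high probability $\operatorname{xc}(\mathcal Z(E))=\Theta(n\delta)$, with constants depending on $\varepsilon$.*

The proof is in Appendix E. Taking $\delta=\sqrt n$, we see that prescribing zeros can raise the extension complexity from $\Theta(n\log n)$ to $\Omega(n^{3/2}/\log n)$.

**Example 1.** A superlinear bound also holds for an explicit Toeplitz pattern. Take a set $K\subseteq\{1,\dots,\lfloor n/2\rfloor\}$ of size $\Theta(\sqrt n)$ whose nonzero differences are all distinct [18]. Let $(i,j)$ be free when $j-i\in K$. Then $|E|=\Theta(n^{3/2})$, and we may take $d=|K|$. No $2\times2$ submatrix is entirely free, so $e(T)=O(|T|^{3/2})$ by [19]. Theorem 3 with $\kappa=O(\sqrt{d\log d})$ gives $\operatorname{xc}(\mathcal Z(E))=\Omega(n^{5/4}/\sqrt{\log n})$.

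## VI. Comparative Analysis and Generalization

### A. Exact and Approximate Descriptions

The following table summarizes the results for $n\times n$ patterns. The last two rows hold with high probability.

| Pattern | Entrywise size | Extension complexity |
|---|---|---|
| No prescribed zeros | $2n^2$ | $\Theta(n\log n)$ |
| Staircase or banded | up to $2n^2$ | $O(n\log^2n)$ |
| Random, $\log n\le\delta\le n^{1/2-\varepsilon}$ | $\Theta(n\delta)$ | $\Theta(n\delta)$ |
| Random, $\delta=\sqrt n$ | $\Theta(n^{3/2})$ | $n^{3/2-o(1)}$ |

Approximation behaves differently. After centering, the support function of $\mathcal Z(E)$ in direction $(\boldsymbol y,-\boldsymbol z)$ is $\frac12\sum_{(i,j)\in E}|y_i-z_j|$, which is an integral of cut sizes. The sparsifiers of [20] therefore approximate every centered $\mathcal Z(E)$ within a factor $1+\varepsilon$ using $O((m+n)/\varepsilon^2)$ inequalities. Corollary 1 shows that exact sparsification to near-linear size is impossible, even with arbitrary linear systems in place of weighted subgraphs.

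### B. Symmetric Matrices

Let $\mathcal D_n$ be the convex hull of the degree sequences of simple graphs on $n$ labeled vertices. These are the row sums of symmetric $(0,1)$-matrices with zero diagonal.

**Theorem 4.** *We have $\operatorname{xc}(\mathcal D_n)=\Theta(n\log n)$.*

The proof is in Appendix F.

### C. Three-Dimensional Arrays

Let $\mathcal T_n\subseteq\mathbb R^{3n}$ be the convex hull of the plane sums of $n\times n\times n$ zero-one arrays, with no prescribed zeros. Although this polytope is invariant under permutations of each index, it has no near-linear formulation.

**Theorem 5.** *We have $\operatorname{xc}(\mathcal T_n)=\Omega(n^{3/2}/\log^3n)$ and $\operatorname{xc}(\mathcal T_n)=O(n^2\log n)$.*

The proof, in Appendix G, finds a pattern satisfying (4) inside a face of $\mathcal T_n$.

## VII. Conclusions

The Gale–Ryser condition has a linear formulation of optimal order in which both line sums vary. Near-linear size persists for symmetric matrices and for staircase and banded patterns. It fails for general patterns and for three-dimensional arrays.

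We have not determined the worst case over all $n\times n$ patterns. It lies between $\Omega(n^{3/2}/\log n)$ and $O(n^2\log\log n/\log n)$. In particular, Theorem 3 gives no superlinear bound for random patterns of constant density. The exponent for $\mathcal T_n$ also remains between $3/2$ and $2$.

## Appendix

### A. Useful Definitions and Lemmas

The first lemma is the construction of [11], [13], with its sorted output left variable.

**Lemma 1.** *The set $\{(\boldsymbol x,\boldsymbol y)\mid\boldsymbol y\in\mathbb R^n_\downarrow,\ \boldsymbol x\prec\boldsymbol y\}$ is the projection of a linear system with $O(n\log(n+1))$ inequalities.*

*Proof.* Take a sorting network with $O(n\log(n+1))$ comparators [21], with input $\boldsymbol x$ and output $\boldsymbol y$. For a comparator with inputs $u,v$ and outputs $u',v'$, impose
$$u'+v'=u+v,\qquad u'\ge u,\qquad u'\ge v.$$
Also require $\boldsymbol y\in\mathbb R^n_\downarrow$. Each comparator can only move the vector upward in majorization, so every solution has $\boldsymbol x\prec\boldsymbol y$. Conversely, every rearrangement of $\boldsymbol y$ is a feasible input, and hence so is every convex combination of rearrangements. ∎

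Given an ordering $\pi$ of all lines, call a set $S$ of lines *$\pi$-closed* if it contains every earlier neighbor of each of its members. Every prefix of $\pi$ is closed. The next lemma specializes the covering principle of [10].

**Lemma 2.** *If $\mathcal Z(E)$ has a formulation of size $R$, then there are $R$ families of sets of lines with the following property. Whenever $S$ is not $\pi$-closed, one of these families contains $S$ and contains no $\pi$-closed set.*

*Proof.* For $S=I\cup J$ with $I\subseteq U$ and $J\subseteq V$, consider the inequality
$$\boldsymbol r(I)-\boldsymbol x(J)\le|E\cap(I\times(V\setminus J))|.\tag{5}$$
At the line sums of a matrix $A$, its slack is
$$\sum_{i\in I,\,j\notin J}(1-a_{ij})+\sum_{i\notin I,\,j\in J}a_{ij}\ \ge0,$$
where both sums range over free cells. Let $A^\pi$ have a one in a free cell $(i,j)$ exactly when $i$ precedes $j$. The slack at $A^\pi$ counts the adjacent pairs whose later line is in $S$ and whose earlier line is not. It vanishes exactly when $S$ is $\pi$-closed. In particular, (5) is valid and is tight at some point.

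By linear programming duality, on the solution set of the formulation the slack of (5) is a combination of the $R$ slacks of the formulation, with coefficients $\lambda_h(S)\ge0$. For each $\pi$, fix a solution that maps to the line sums of $A^\pi$, and let $\mu_h(\pi)\ge0$ be its slacks. Then $S$ is $\pi$-closed exactly when $\sum_h\lambda_h(S)\mu_h(\pi)=0$. The families $\{S\mid\lambda_h(S)>0\}$ have the required property. ∎

The next two lemmas concern arbitrary set families. Let $\mathcal G$ be a family of subsets of a finite set $W$, and let $X\subseteq W$. Call distinct $a,a'\in W\setminus X$ *twins at $X$* if $X+a+a'\in\mathcal G$ and no member of $\mathcal G$ containing $X$ contains exactly one of $a,a'$.

An element has at most one twin at $X$. Indeed, if $a'$ is a twin of $a$, then the member $X+a+a'$ separates $a$ from every other candidate. Thus the number $\tau(X)$ of ordered twin pairs equals the number of elements that have a twin.

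**Lemma 3.** *Give the elements of $W$ independent uniform arrival times in $(0,1)$, and let $X(s)$ be the set that has arrived by time $s$. If $\alpha$ is independent and uniform in $(1/3,2/3)$, then $\mathbb E\,\tau(X(\alpha))\le11$.*

*Proof.* Call an arrival before time $2/3$ *marked* if, just before it, the arriving element has a twin and $\tau>2$.

Suppose that $a$ makes a marked arrival and that its twin is $a'$. From then on, every member of $\mathcal G$ containing the current set contains $a'$. Until $a'$ arrives, every twin pair must therefore include $a'$, so $\tau\le2$. Given the history up to the arrival of $a$, the element $a'$ arrives after time $2/3$ with probability at least $1/3$. In that case there is no further marked arrival. Hence the expected number of marked arrivals is at most $\sum_{h\ge0}(2/3)^h=3$.

At time $s$, each remaining element arrives at rate $1/(1-s)\ge1$. It follows that
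$$\int_0^{2/3}\mathbb E\big[\tau(X(s))\,\mathbb 1(\tau(X(s))>2)\big]\,ds\le3.$$
The density of $\alpha$ is $3$, so $\mathbb E\,\tau(X(\alpha))\le2+3\cdot3$. ∎

Now fix an integer $L\ge2$, and call $L,\dots,2L-1$ the *levels*. For each level $k$, let $\mathcal F_k$ be a family of subsets of a finite set $U$. Give the elements $a\in U$ independent uniform times $t_a\in(0,3L)$, and put $U(s)=\{a\mid t_a\le s\}$. Let $\alpha$ be independent and uniform in $(1/3,2/3)$.

If $U(k+\alpha)\notin\mathcal F_k$, set $P_k=Q_k=\emptyset$. Otherwise, set
$$P_k=\{a\in U(k+\alpha)\mid[U(k+\alpha)-a,\,U(k+1)-a]\cap\mathcal F_k=\emptyset\},$$
$$Q_k=\{a\in P_k\mid[U(l)-a,\,U(l+1)-a]\cap\mathcal F_l=\emptyset\text{ for all levels }l<k\}.$$

**Lemma 4.** *For all choices of $U$ and of the families,*
$$\sum_k\mathbb E|Q_k|\le6L,\qquad\sum_k\mathbb E|Q_k|^2=O(L^2\log L),$$
*with an absolute implied constant.*

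*Proof.* Let $H_k$ be the event that $k$ is the first level at which $[U(k),U(k+1)]$ meets $\mathcal F_k$. These events are disjoint and depend only on the integer parts of the times.

*First moment.* Fix $k$, $a$, $\alpha$, and all times other than $t_a$. Then $a\in Q_k$ holds exactly when $t_a\le k+\alpha$ and the fixed data satisfy a certain condition. Keep that condition, but require $t_a\in(k+\alpha,k+1]$ instead. The probability of the original event is at most
$$\frac{k+\alpha}{1-\alpha}\le6L$$
times that of the modified event.

In the modified event, $U(k+\alpha)+a\in\mathcal F_k$, and every member of $\mathcal F_k\cap[U(k+\alpha),U(k+1)]$ contains $a$. At most one element outside $U(k+\alpha)$ can have both properties. Moreover, $H_k$ holds, since $a\notin U(k)$. Summing over $a$ and $k$ gives
$$\sum_k\mathbb E|Q_k|\le6L\sum_k\Pr(H_k)\le6L.$$

*A mixed moment.* Put $P_k^\circ=P_k\setminus U(k)$. For distinct $a,a'$, consider the event that $a\in Q_k$ and $a'\in P_k^\circ$. Write $\widetilde U(s)=U(s)-a-a'$. The event says that $t_a\le k+\alpha$, that $k<t_{a'}\le k+\alpha$, and that the following conditions hold:

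1. $\widetilde U(k+\alpha)+a+a'\in\mathcal F_k$.
2. No member of $\mathcal F_k\cap[\widetilde U(k+\alpha),\widetilde U(k+1)+a+a']$ contains exactly one of $a,a'$.
3. $[\widetilde U(l),\widetilde U(l+1)]\cap\mathcal F_l=\emptyset$ for every level $l<k$.

These conditions do not involve $t_a$ or $t_{a'}$. Keep them, but require both times to lie in $(k+\alpha,k+1]$. Given $\alpha$, the original event has probability at most
$$\frac{(k+\alpha)\alpha}{(1-\alpha)^2}\le12L$$
times that of the modified event.

In the modified event, $H_k$ holds. Also, $a$ and $a'$ are twins at $U(k+\alpha)\setminus U(k)$ for
$$W=U(k+1)\setminus U(k),\qquad\mathcal G=\{X\subseteq W\mid U(k)\cup X\in\mathcal F_k\}.$$
Conditioning on the integer parts of all times fixes $W$, $\mathcal G$, and whether $H_k$ holds. The fractional parts remain independent and uniform. By Lemma 3, the expected number of ordered pairs satisfying the modified event is at most $11\Pr(H_k)$. Including the pairs with $a=a'$, we obtain
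$$\sum_k\mathbb E\big[|Q_k|\,|P_k^\circ|\big]\le12L\cdot11+6L=138L.\tag{6}$$

*Second moment.* Condition on $\alpha$, $U(k+\alpha)$, and $U(k+1)$. This fixes $P_k$. The size $|P_k^\circ|$ is then binomial, with $|P_k|$ trials and success probability $\alpha/(k+\alpha)\ge1/(6L)$. By the Chernoff bound, the conditional probability that $|P_k^\circ|<|P_k|/(12L)$ is at most $\exp(-|P_k|/(48L))$.

Put $M=96L\ln L$. Since $Q_k\subseteq P_k$,
$$|Q_k|^2\le M|Q_k|+12L\,|Q_k|\,|P_k^\circ|+|P_k|^2\,\mathbb 1\Big(|P_k|>M,\ |P_k^\circ|<\frac{|P_k|}{12L}\Big).$$
The last term has expectation at most
$$\sup_{u>M}u^2e^{-u/(48L)}\le L^{-1}\sup_{u>0}u^2e^{-u/(96L)}=O(L).$$
Summing over the $L$ levels and using the first moment and (6) completes the proof. ∎

### B. Proofs of Proposition 1 and Theorem 1

By Gale's flow feasibility theorem [1], $\mathcal Z_{m,n}$ is described by equality of the two totals together with the inequalities (5). For sorted $\boldsymbol p,\boldsymbol q$, these inequalities reduce to
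$$\sum_{i\le k}p_i-\sum_{j>n-l}q_j\le k(n-l),\qquad0\le k\le m,\quad0\le l\le n.\tag{7}$$

The upper block of the stacked vector in (3) is decreasing, and its lower block is increasing. Thus a largest sum of a given number of entries uses the first $k$ upper entries and the last $l$ lower entries, for some $k,l$. This sum equals
$$\sum_{i\le k}p_i-\sum_{j>n-l}q_j+km-\binom{k+1}{2}+l(m+n)-\binom{l+1}{2}.$$
The $k+l$ largest entries of $\boldsymbol\rho_{m+n}$ sum to $(k+l)(m+n)-\binom{k+l+1}{2}$. Comparing these two expressions gives exactly (7). Equality for $(k,l)=(m,n)$ is equality of the totals. Hence, for sorted vectors, the last relation of (3) is equivalent to $(\boldsymbol p,\boldsymbol q)\in\mathcal Z_{m,n}$.

The polytope $\mathcal Z_{m,n}$ is convex and invariant under separate permutations of rows and columns. So (3) implies $(\boldsymbol r,\boldsymbol x)\in\mathcal Z_{m,n}$. For the converse, take $\boldsymbol p=\boldsymbol r^\downarrow$ and $\boldsymbol q=\boldsymbol x^\downarrow$. This proves Proposition 1.

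For Theorem 1, split the columns into $\lceil n/m\rceil$ groups of size at most $m$. By Proposition 1 and Lemma 1, the polytope of each group has a formulation of size $O(m\log(m+1))$. Their Minkowski sum is $\mathcal Z_{m,n}$, which gives the upper bound.

For the lower bound, let $\boldsymbol s\in\{0,\dots,m\}^n$. The functional
$$\sum_j(s_j+\tfrac12)x_j-\sum_i i\,r_i=\sum_{i,j}(s_j+\tfrac12-i)a_{ij}$$
has a unique maximizing matrix, whose column sums are $\boldsymbol s$. Hence $\mathcal Z_{m,n}$ has at least $(m+1)^n$ vertices. ∎

### C. Proof of Theorem 2

If $E$ is partitioned into blocks $I\times J$, then $\mathcal Z(E)$ is the Minkowski sum of their polytopes. By Theorem 1, a block costs
$$O\big((|I|+|J|)\log(\min\{|I|,|J|\}+1)\big).$$

For Part 1, build a balanced binary tree of column intervals. Split each run into $O(\log n)$ intervals of the tree. For each tree interval $J$, let $I$ be the set of rows using it. The resulting blocks partition $E$, with $\sum|I|=O(k\log n)$ and $\sum|J|=O(n\log n)$. The bound follows.

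For Part 2, use Lupanov's partition [22]. Split the rows into $O(n/\log n)$ groups of size at most $g=\lfloor\frac12\log n\rfloor$. Within a group, classify the columns by their free cells. This produces at most $\sqrt n$ blocks with disjoint column sets and at most $g$ rows each. Their total cost is $O((n+g\sqrt n)\log(g+1))=O(n\log\log n)$. ∎

### D. Proof of Theorem 3

Take a formulation of size $R$ and the families from Lemma 2. Put $L=d$.

*Step 1: Random cuts.* Give all lines independent uniform times in $(0,3L)$. Let $U(s)$ and $V(s)$ be the sets of rows and columns with time at most $s$. Choose $\alpha,\beta$ independently and uniformly in $(1/3,2/3)$. Ties have probability zero and are ignored. For each level $k\in\{L,\dots,2L-1\}$, put
$$S_k=U(k+\alpha)\cup V(k+\beta).$$
Call a triple $(k,i,j)$ with $(i,j)\in E$ *eligible* if:

- $i\in S_k$ and $j\notin S_k$;
- no neighbor of $j$ has its time in $(k+\alpha,k+1]$;
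- no neighbor of $i$ has its time in $(k,k+\beta]$.

The first condition has probability at least $1/9$. Given it, the other two are independent. Each fails with probability at most $d\cdot(2/3)/(3L)=2/9$. Thus the expected number of eligible triples is at least
$$\frac19\Big(\frac79\Big)^2L|E|\ \ge\ \frac{L|E|}{15}.\tag{8}$$

*Step 2: An ordering for each eligible triple.* Fix an eligible triple $(k,i,j)$. Take a nondecreasing axis-parallel path from $(0,0)$ to $(3L,3L)$ that traverses the following segments in order:

- (a) $[l,l+1]\times\{l+\beta\}$, for the levels $l<k$;
- (b) $\{k+\alpha\}\times[k,k+\beta]$;
- (c) $[k+\alpha,k+1]\times\{k+\beta\}$;
- (d) $\{l+\alpha\}\times[l,l+1]$, for the levels $l>k$.

Such a path exists because the end of each segment is coordinatewise at most the start of the next.

Walk along the path. List each row other than $i$ when the first coordinate passes its time. List each column other than $j$ when the second coordinate passes its time. At the corner between (b) and (c), list $j$ and then $i$. Call this ordering $\pi$.

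The set $S_k$ is not $\pi$-closed, because it contains $i$ but not its earlier neighbor $j$. However, all of the following sets are $\pi$-closed:

- (a) $X\cup V(l+\beta)$, for $X\in[U(l)-i,\,U(l+1)-i]$ and levels $l<k$;
- (b) $U(k+\alpha)\cup Y$, for $Y\in[V(k)+j,\,V(k+\beta)+j]$;
- (c) $X\cup V(k+\beta)$, for $X\in[U(k+\alpha)-i,\,U(k+1)-i]$;
- (d) $U(l+\alpha)\cup Y$, for $Y\in[V(l)+j,\,V(l+1)+j]$ and levels $l>k$.

Indeed, a set in (a) or (d) is the prefix before the corresponding segment together with some lines listed on that segment. Those lines are all rows or all columns, so no two are adjacent.

A set in (b) is the prefix ending at $i$, with some columns of segment (b) removed. The only row of the set listed after these columns is $i$. By eligibility, it is adjacent to none of them.

A set in (c) is the prefix before $j$ together with some rows of segment (c). The only earlier column missing from the set is $j$. By eligibility, it is adjacent to none of these rows.

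*Step 3: What one family can cover.* Say that a family $\mathcal F$ *covers* the triple if it contains $S_k$ and no $\pi$-closed set. By Lemma 2, each eligible triple is covered by one of the $R$ families. Fix one family $\mathcal F$, and define
$$\mathcal F_l=\{X\subseteq U\mid X\cup V(l+\beta)\in\mathcal F\}.$$
These families depend only on $\beta$ and the column times. Conditional on those data, Lemma 4 applies to the rows and gives sets $Q_k\subseteq U$. If $\mathcal F$ covers $(k,i,j)$, then $U(k+\alpha)\in\mathcal F_k$. The closed sets (c) show that $i\in P_k$, and the closed sets (a) show that $i\in Q_k$.

For the columns, reverse time. Replace each column time $t$ by $3L-t$, each level $l$ by $\bar l=3L-1-l$, and the offset $\beta$ by $1-\beta$. Use the families
$$\overline{\mathcal F}_{\bar l}=\{V\setminus Y\mid Y\subseteq V,\ U(l+\alpha)\cup Y\in\mathcal F\}.$$
The columns that have arrived by the reversed times $\bar l$, $\bar l+1-\beta$, and $\bar l+1$ form the complements of $V(l+1)$, $V(l+\beta)$, and $V(l)$, respectively. Conditional on $\alpha$ and the row times, Lemma 4 gives sets $\overline Q_{\bar k}\subseteq V$. If $\mathcal F$ covers $(k,i,j)$, then the closed sets (b) and (d) show in the same way that $j\in\overline Q_{\bar k}$.

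Put $T_k=Q_k\cup\overline Q_{\bar k}$, which does not depend on $(i,j)$. The family $\mathcal F$ covers at most $\sum_ke(T_k)$ triples. By Lemma 4,
$$\sum_k\mathbb E|T_k|\le12L,\qquad\sum_k\mathbb E|T_k|^2=O(L^2\log L).\tag{9}$$

*Step 4: Counting.* Let $D=\lceil d\log d\rceil\ge2$. If $|T|>D$, averaging (4) over the $D$-element subsets of $T$ gives
$$e(T)\,\frac{D(D-1)}{|T|(|T|-1)}\le\kappa D.$$
Thus every set $T$ satisfies $e(T)\le\kappa(|T|+2|T|^2/D)$. By (9), one family covers $O(\kappa L)$ eligible triples in expectation. Comparison with (8) yields
$$L|E|/15\le R\cdot O(\kappa L),$$
which proves the lower bound. The upper bound is given by (2). ∎

### E. Proof of Corollary 1

By Chernoff bounds, with high probability $|E|=(1+o(1))n\delta$ and all degrees are at most $d=\lceil6\delta\rceil$. Put $D=\lceil d\log d\rceil=O(\delta\log n)$. For an integer $\kappa\ge1$, condition (4) fails with probability at most
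$$\sum_{u=1}^{D}(2n)^u\binom{u^2}{\kappa u}\Big(\frac\delta n\Big)^{\kappa u}\le\sum_{u=1}^{D}\Big[2n\Big(\frac{eD\delta}{\kappa n}\Big)^{\kappa}\Big]^u.$$

If $\delta\le\sqrt n$, then $D\delta/n=O(\log n)$. Taking $\kappa=\lceil C\log n\rceil$ for a large constant $C$ makes the sum $o(1)$. If $\delta\le n^{1/2-\varepsilon}$, then $eD\delta/n\le n^{-\varepsilon}$ for large $n$, and $\kappa=\lceil2/\varepsilon\rceil$ suffices. Theorem 3 gives both claims. ∎

### F. Proof of Theorem 4

By [7], [8], $\mathcal D_n$ is described by the inequalities
$$\boldsymbol x(I)-\boldsymbol x(J)\le|I|(n-1-|J|)$$
for all disjoint index sets $I,J$. For a sorted vector $\boldsymbol p$, it suffices to let $I$ be the first $k$ indices and $J$ the last $l$, where $k+l\le n$. Put $v_i=p_i-(i-1)$. These inequalities become
$$\sum_{i\le k}v_i-\sum_{i>n-l}v_i\le(k+l)n-\binom{k+l+1}{2}.$$
Since $\boldsymbol v$ is decreasing, the maximum of the left side over $k+l=s$ is the sum of the $s$ largest values $|v_i|$. So the inequalities say exactly that $|\boldsymbol v|\prec_w\boldsymbol\rho_n$.

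By convexity and permutation invariance, $\boldsymbol x\in\mathcal D_n$ if and only if there are $\boldsymbol p\in\mathbb R^n_\downarrow$ and $\boldsymbol u\in\mathbb R^n$ with
$$\boldsymbol x\prec\boldsymbol p,\qquad\boldsymbol u\prec\boldsymbol\rho_n,\qquad-\boldsymbol u\le\boldsymbol p+\boldsymbol\rho_n-(n-1)\boldsymbol 1\le\boldsymbol u.$$
Lemma 1 gives the upper bound.

For the lower bound, split the vertices into sets $I,J$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$. Maximizing $\boldsymbol x(I)-\boldsymbol x(J)$ forces all edges within $I$, forbids those within $J$, and leaves the others free. The maximizing face is therefore a translate of $\mathcal Z_{\lfloor n/2\rfloor,\lceil n/2\rceil}$, and Theorem 1 applies. ∎

### G. Proof of Theorem 5

Flattening the array shows that $\mathcal T_n$ is a linear image of $\mathcal Z_{n,n^2}$. Theorem 1 gives the upper bound. For the lower bound, assume that $n$ is large.

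*A random pattern.* Put $N=\lfloor(n/4)^{3/2}\rfloor$ and $p=N^{-1/3}$. Take three disjoint copies of $\{-N,\dots,N\}$, whose elements we call *points*. A *triple* consists of one point from each copy, with sum zero. Each point lies in between $N+1$ and $2N+1$ triples, and two points lie in at most one.

Keep each point independently with probability $p$. Let the rows and columns be the kept points of the first two copies. Declare a cell free if a kept point completes it to a triple.

By Chernoff bounds, with high probability each copy has between $n/4$ and $n$ kept points, and each line has degree between $1/(2p)$ and $d=\lceil6/p\rceil$. Then $|E|=\Omega(n^{3/2})$. Put $D=\lceil d\log d\rceil$, so that $Dp=O(\log n)$.

*Local sparsity.* A set of points *generates* a point if two of its members form a triple with that point. Let $K=\lceil C\log n\rceil$ for a large constant $C$. With high probability the following holds:

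(P) Every nonempty set of $u\le D$ points generates fewer than $Ku$ kept points.

Indeed, the failure probability is at most
$$\sum_{u=1}^D(6N+3)^u\binom{u^2}{Ku}p^{Ku}\le\sum_{u=1}^D\big[(6N+3)(eDp/K)^K\big]^u=o(1).$$
Fix an outcome with all the above properties. We claim that (4) holds with $\kappa=128(K+1)^3$.

Suppose instead that a set $T$ of at most $D$ lines has $e(T)>\kappa|T|$. By (P), the corresponding triples use at most $(K+1)|T|$ points. Repeatedly delete a point lying in at most $\kappa/(K+1)$ remaining triples, together with those triples. At most $\kappa|T|$ triples are deleted. Hence a nonempty set $H$ of kept points remains, with $|H|\le(K+1)D$. Writing $q=1/(8(K+1))$, each point of $H$ lies in more than $\kappa/(K+1)=2/q^2$ triples within $H$.

Sample the points of $H$ independently with probability $q$. The triples through a point are otherwise disjoint, so that point fails to be generated by the sample with probability at most $e^{-2}$. By Markov's inequality, more than half of $H$ fails to be generated with probability at most $2e^{-2}<1/2$. The sample has more than $2q|H|$ points with probability at most $1/2$.

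Some sample therefore has size $u\le|H|/(4(K+1))\le D$ and generates at least $|H|/2$ kept points. It is nonempty, and $|H|/2>Ku$. This contradicts (P) and proves the claim. Theorem 3 now gives $\operatorname{xc}(\mathcal Z(E))=\Omega(n^{3/2}/\log^3n)$.

*A face of $\mathcal T_n$.* In each of the three directions, label distinct planes by the kept points of the corresponding copy. Give all remaining planes the label $3N$. Maximize the combination of plane sums whose coefficients are these labels.

The coefficient of an array entry is the sum of its three labels. On the maximizing face, an entry is therefore fixed unless these labels sum to zero. This happens exactly for triples of kept points, and those entries are free. Projecting the face onto the plane sums indexed by our rows and columns gives a translate of $\mathcal Z(E)$. Hence $\operatorname{xc}(\mathcal T_n)\ge\operatorname{xc}(\mathcal Z(E))$. ∎

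## References

[1] D. Gale, "A theorem on flows in networks," *Pacific J. Math.*, vol. 7, 1957.

[2] H. J. Ryser, "Combinatorial properties of matrices of zeros and ones," *Canad. J. Math.*, vol. 9, 1957.

[3] Y. Mo, W. Chen, K. You, and L. Qiu, "Optimal (0,1)-matrix completion with majorization ordered objectives," arXiv:2209.04373, 2022.

[4] W. Chen, Y. Mo, L. Qiu, and P. Varaiya, "Constrained (0,1)-matrix completion with a staircase of fixed zeros," *Linear Algebra Appl.*, vol. 510, 2016.

[5] Y. Mo, W. Chen, L. Qiu, and P. Varaiya, "Market implementation of multiple-arrival multiple-deadline differentiated energy services," *Automatica*, vol. 116, 2020.

[6] Y. Mo, W. Chen, S. Z. Khong, and L. Qiu, "A structure-tensor approach to integer matrix completion in indivisible resource allocation," *IEEE Trans. Autom. Control*, vol. 67, 2022.

[7] M. Koren, "Extreme degree sequences of simple graphs," *J. Combin. Theory Ser. B*, vol. 15, 1973.

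[8] U. N. Peled and M. K. Srinivasan, "The polytope of degree sequences," *Linear Algebra Appl.*, vol. 114/115, 1989.

[9] S. Onn, "Line sum optimization is hard," arXiv:2612.26553, 2026.

[10] M. Yannakakis, "Expressing combinatorial optimization problems by linear programs," *J. Comput. Syst. Sci.*, vol. 43, 1991.

[11] M. X. Goemans, "Smallest compact formulation for the permutahedron," *Math. Program.*, vol. 153, 2015.

[12] S. Fiorini, V. Kaibel, K. Pashkovich, and D. O. Theis, "Combinatorial bounds on nonnegative rank and extended formulations," *Discrete Math.*, vol. 313, 2013.

[13] V. Kaibel and K. Pashkovich, "Constructing extended formulations from reflection relations," in *Proc. IPCO*, 2011.

[14] D. Lubell, "A short proof of Sperner's lemma," *J. Combin. Theory*, vol. 1, 1966.

[15] M. Aprile, Y. Faenza, S. Fiorini, T. Huynh, and M. Macchia, "Extension complexity of stable set polytopes of bipartite graphs," in *Proc. WG*, 2017.

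[16] A. W. Marshall, I. Olkin, and B. C. Arnold, *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer, 2011.

[17] H. G. Landau, "On dominance relations and the structure of animal societies: III. The condition for a score structure," *Bull. Math. Biophys.*, vol. 15, 1953.

[18] P. Erdős and P. Turán, "On a problem of Sidon in additive number theory, and on some related problems," *J. London Math. Soc.*, vol. 16, 1941.

[19] T. Kővári, V. T. Sós, and P. Turán, "On a problem of K. Zarankiewicz," *Colloq. Math.*, vol. 3, 1954.

[20] J. Batson, D. A. Spielman, and N. Srivastava, "Twice-Ramanujan sparsifiers," *SIAM J. Comput.*, vol. 41, 2012.

[21] M. Ajtai, J. Komlós, and E. Szemerédi, "Sorting in $c\log n$ parallel steps," *Combinatorica*, vol. 3, 1983.

[22] O. B. Lupanov, "On rectifier and switching-and-rectifier schemes," *Dokl. Akad. Nauk SSSR*, vol. 111, 1956.
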